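\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\WAIC{\textsc{waic}}
\def\PCIC{\textsc{pcic}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Eppos}{\Ep_{\mathrm{pos}}}
\newcommand{\Covpos}{\mathrm{Cov}_{\mathrm{pos}}}
\newcommand{\Vpos}{\mathbb{V}_{\mathrm{pos}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

{\noindent\LARGE Uniform Learning Curves for Weighted Inference\\ in Singular Models}

\bigskip
\noindent\textbf{Keywords:} covariate shift; learning coefficient; quasi-Bayesian prediction; transfer learning
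\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We study quasi-Bayesian prediction from several weighted samples and determine the generalisation error on the distribution of each sample. We assume a bounded parameter set, a parameter that is optimal for all samples, and conditions on subanalyticity, moments and prior mass. These cover correctly specified analytic regression and classification models, regular or singular. The space of logarithmic effective sample sizes is cut into chambers by a bounded number of hyperplanes. At a distance of at least $C\log\log n$ from them, where $n$ is the total sample size, the expected error for a sample of size $n_j$ and weight one is $(\gamma_j+o(1))/n_j$. The vector $\gamma$ is constant on each chamber and belongs to a fixed finite set of rational vectors. The remainder is uniform in the true distribution, which may lie at any distance from the singularities, and the order $\log\log n$ cannot be reduced. For other bounded weights, the formula acquires a multiple of the penalty of the posterior covariance information criterion. A variance under one tempered quasi-posterior estimates $\gamma_j$ consistently. As applications, we give a correctly specified model in which intermediate importance weighting beats unweighted inference by an arbitrarily large factor, and we compute exact coefficients for the transfer of overparameterised representations.

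\section{Introduction}

Information criteria and learning curves answer two different questions about prediction. A criterion such as the widely applicable information criterion ({\WAIC}; \cite{W2010a,W2010b}) estimates the generalisation loss from data. A learning curve tells us how large the error is. For Bayesian prediction from $n$ independent and identically distributed observations, Watanabe \cite{W2001,W2009,W2018} showed that the expected error is asymptotically the real log canonical threshold divided by $n$. His formula covers singular models such as neural networks, and it explains why their error can be much smaller than their dimension suggests.

For weighted inference, the first question was addressed by Iba and Yano \cite{IY2021}. Their posterior covariance information criterion ({\PCIC}) is asymptotically unbiased in singular models, and they use it to tune importance weights under covariate shift. The second question asks how the error depends on the weights and on the amount of data from each distribution. It is well understood in regular models \cite{Shimodaira,Ge}. In singular models, Yamazaki et al.~\cite{Yamazaki} analysed and bounded the error of unweighted Bayesian prediction under a fixed change of distribution, and recent studies \cite{Kariya,Influence} examine how the posterior responds to additional data. To our knowledge, no counterpart of the threshold formula is known for the individual distributions.

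Two features of the existing theory stand in the way. First, it has a single scale. In \cite{IY2021}, for instance, all observations share one standard form and the weights are comparable. In transfer learning, a large source sample and a small target sample resolve different singularities at different rates. Second, the theory is pointwise in the true distribution. If the true parameter is close to a singularity without being on it, its threshold may say little about the error at a given $n$. Watanabe and Amari \cite{WA2003} studied this situation for particular layered models at one critical distance. In general the learning curve is expected to pass through a sequence of phases \cite{W2009,W2018}, but we know of no theorem that establishes this uniformly over true distributions.

This paper removes both restrictions, assuming a bounded parameter set, a common optimal parameter, and conditions that hold for correctly specified analytic regression models. Outside a bounded number of thin transition regions, each sample has its own rational \emph{learning coefficient}, which is an exponent of a prior volume. Only finitely many coefficients occur, and the approximation is uniform over true distributions, sample sizes and bounded weights. Already for one unweighted sample, this shows that every learning curve of such a model, multiplied by $n$, is approximately a staircase with a bounded number of steps.

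The main result is Theorem~\ref{thm:main}, and \S\ref{sec:app} applies it to covariate shift and representation transfer. The conditions are collected in Appendix~\ref{app:cond} and the proofs in Appendices~\ref{app:proof} and \ref{app:app}.

\section{Learning Coefficients for Weighted Inference}\label{sec:main}

We first state the result for a general collection of samples. Specific predictive problems follow in \S\ref{sec:app}.

There are $k$ domains, and $\tau\in\cT$ indexes the unknown true state. From domain $j$ we observe $Y_{j1},\ldots,Y_{jn_j}$ with law $Q_{j,\tau}$, and all observations are independent. Let $h_j(y\mid\theta)$, $\theta\in\Theta\subset\R^d$, be the model for domain $j$. It is a conditional density if $y$ contains covariates. Given a prior density $\pi$ and weights $w_j>0$, the quasi-posterior is
\[
\pi(\theta\,;\,Y)\propto\exp\Big\{\sum_{j=1}^k w_j\sum_{i=1}^{n_j}\log h_j(Y_{ji}\mid\theta)\Big\}\pi(\theta).
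\]
We write $\Eppos$, $\Vpos$ and $\Covpos$ for its mean, variance and covariance, and $\Ep$ for the expectation over the observations. Put
\[
n=\sum_j n_j,\qquad N_j=w_jn_j,\qquad \ell=(\log N_1,\ldots,\log N_k).
\]

We assume that some $\theta_\tau\in\Theta$ is optimal for all domains, as the true parameter is in a correctly specified model. With an independent $\tilde Y\sim Q_{j,\tau}$, the excess loss of a parameter and the generalisation error on domain $j$ are
\[
K_j(\theta)=\Ep_{\tilde Y}\log\frac{h_j(\tilde Y\mid\theta_\tau)}{h_j(\tilde Y\mid\theta)}\ge0,
\qquad
G_j=\Ep_{\tilde Y}\log\frac{h_j(\tilde Y\mid\theta_\tau)}{\Eppos[h_j(\tilde Y\mid\theta)]}.
\]
The criterion of \cite{IY2021} for domain $j$, with the empirical loss of $\theta_\tau$ subtracted, is
\[
\PCIC_j^\circ=\frac1{n_j}\sum_{i=1}^{n_j}\log\frac{h_j(Y_{ji}\mid\theta_\tau)}{\Eppos[h_j(Y_{ji}\mid\theta)]}+\frac{P_j}{n_j},
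\]
where $P_j=\sum_i\Covpos[\log h_j(Y_{ji}\mid\theta),\,w_j\log h_j(Y_{ji}\mid\theta)]$. The geometry enters through the prior volume
\[
V_\tau(N)=\int_\Theta \one\{K_j(\theta)\le 1/N_j\text{ for all }j\}\,\pi(\theta)\,d\theta .
\]

\textbf{Example.}
A network is trained on $n_1$ source pairs and $n_2\ll n_1$ target pairs. The covariate distributions differ and may have disjoint supports. We set $w_2=1$ and are free to choose $w_1$. The quantity of interest is $G_2$. The usual formula for the pooled sample concerns only the total $n_1G_1+n_2G_2$, and does not say how it is divided between the domains.

Given finitely many affine hyperplanes in $\R^k$, called \emph{walls}, we call each connected component of their complement a \emph{chamber}.

\begin{theorem}\label{thm:main}
Assume {\rm(C1)--(C3)} in Appendix~\ref{app:cond}, and fix $\overline w\ge1$. There exist constants $M,C_0$, a finite set $\Gamma\subset[0,\infty)^k$ of rational vectors, and a finite set of rational normal vectors with the following property. For each $\tau$, there are at most $M$ walls with these normals, and a vector $\gamma\in\Gamma$ for each chamber, such that {\rm(a)--(c)} hold as $n\to\infty$, uniformly over $\tau\in\cT$ and over all sizes and weights satisfying
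\begin{equation}\label{eq:sep}
w_j\le\overline w\ \text{ and }\ N_j\ge1\ \text{ for all }j,\qquad \mathrm{dist}(\ell,\text{walls})\ge C_0\log\log n .
\end{equation}
Here $\gamma$ is the vector of the chamber containing $\ell$.
\begin{enumerate}
\item[\rm(a)] We have $-\log V_\tau(N)=\gamma\cdot\ell+c_*+O(\log\log n)$, where $c_*$ depends only on $\tau$ and the chamber. For each fixed $\delta\in\R^k$,
\[
V_\tau(e^{\delta_1}N_1,\ldots,e^{\delta_k}N_k)/V_\tau(N)=e^{-\gamma\cdot\delta}+o(1).
\]
\item[\rm(b)] For each $j$, we have $\Ep[P_j]=O(1)$ and
\[
N_j\,\Ep[G_j]=\gamma_j+\frac{w_j-1}{2}\,\Ep[P_j]+o(1).
\]
In particular, $\Ep[G_j]=(\gamma_j+o(1))/n_j$ if $w_j=1$.
\item[\rm(c)] For each $j$, we have $N_j\Ep[G_j-\PCIC_j^\circ]=o(1)$ and
\[
\Ep\big|N_j(G_j+\PCIC_j^\circ)-2\gamma_j-(w_j-1)P_j\big|=o(1).
\]
\end{enumerate}
\end{theorem}

For a fixed true state, the coefficients are the slopes of one piecewise linear function. Let $\cE$ be the union of the hyperplanes through the origin that have the normals in Theorem~\ref{thm:main}.

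\begin{corollary}\label{cor:power}
Assume {\rm(C1)--(C3)} and fix $\tau$. For $t\in(0,\infty)^k\setminus\cE$, the limit
\[
\Lambda_\tau(t)=\lim_{m\to\infty}\frac{-\log V_\tau(m^{t_1+o(1)},\ldots,m^{t_k+o(1)})}{\log m}
\]
exists, and it is linear on each component of $(0,\infty)^k\setminus\cE$. If $N_j=m^{t_j+o(1)}$, $w_j\le\overline w$ and $n\le m^{O(1)}$, then {\rm(b)} and {\rm(c)} hold with $\gamma=\nabla\Lambda_\tau(t)$.
\end{corollary}

Indeed, the distance from $\ell$ to the walls is then of order $\log m$, and for large $m$ the chamber of $\ell$ depends only on the component containing $t$. So the corollary follows from (a).

The coefficient can also be estimated without knowing $\tau$ or computing any volume.

\begin{theorem}\label{thm:est}
Assume {\rm(C1)--(C3)}, let $w_j=1$, and suppose that \eqref{eq:sep} holds with $C_0+1$ in place of $C_0$. Let $\Vpos'$ be the quasi-posterior variance after $w_j$ alone is lowered to $1/\log n$, and put
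\[
\hat\gamma_j=\frac{1}{(\log n)^2}\,\Vpos'\Big[\sum_{i=1}^{n_j}\log h_j(Y_{ji}\mid\theta)\Big].
\]
Then $\Ep\big|\hat\gamma_j-n_j\Ep[G_j]\big|=o(1)$, with the same uniformity as in Theorem~\ref{thm:main}. Here $G_j$ refers to the original weights.
\end{theorem}

For one domain, $\hat\gamma_j$ is the estimator of the threshold proposed by Imai \cite{Imai}, which uses the temperature of \cite{W2013}.

\textit{Remark.}
For $k=1$ and fixed $\tau$ in an analytic model, $\Lambda_\tau(1)$ is the real log canonical threshold, and (b) and (c) reduce to the formulae of \cite{W2010a,W2010b}. The uniform statement says more. For every $\varepsilon>0$ there is an $n_0$, the same for all $\tau$, such that $n\Ep[G_1]$ at $w_1=1$ is within $\varepsilon$ of a $\Gamma$-valued step function for all $n\ge n_0$ outside at most $M$ windows $\{n:|\log n-\ell_i(\tau)|<C_0\log\log n\}$.

\textit{Remark.}
The walls must be excluded. If two domains share a normal mean, then $n_1\Ep[G_1]\sim n_1/\{2(n_1+n_2)\}$, which moves continuously from $0$ to $1/2$ across the wall $\ell_1=\ell_2$. The width of the excluded region is discussed in \S\ref{sec:sharp}.

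\textit{Remark.}
The cumulant expansion and the two identities at the end of the proof follow \cite{W2009,W2010a,IY2021}. The new part is the description of the prior near the true distribution. We replace the Mellin transform by a preparation theorem with parameters \cite{Parusinski,LionRolin}, a tool used for volumes and integrals in subanalytic families in \cite{CLR,CM}. This turns $V_\tau$ into finitely many linear programmes, and $\gamma_j$ is the dual variable of the constraint imposed by domain $j$. For fixed $\tau$, the dual constraints are real, chart-by-chart analogues of the inequalities defining the log canonical threshold polytopes of \cite{LM}.

\section{Applications}\label{sec:app}

We give two applications and then examine a transition region. All models in this section are correctly specified regressions with standard normal noise, bounded covariates, and a uniform prior on a box. They satisfy the conditions by Proposition~\ref{prop:cond}.

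\subsection{Covariate shift adaptation}

Importance weights are commonly raised to a tilting power $\lambda\in[0,1]$ \cite{Shimodaira,IY2021}. Their purpose is to reduce the bias due to misspecification. In a correctly specified linear model, the Gauss--Markov theorem favours $\lambda=0$. In a singular model, the weights also determine which singularity the target sample has to resolve.

Consider the regression function
\[
\eta_\theta(x_0,x)=\beta^\top x+(1-x_0)v^3+x_0(v+\|u\|^2),\qquad \theta=(\beta,v,u)\in[-1,1]^{p+1+H},
\]
with true parameter zero and $x$ uniform on $[-1,1]^p$. Domain 1 has $x_0=0$ and $n_1=\lceil m^a\rceil$ observations, where $a>3$ is irrational. Domain 2 has $x_0=1$ and $n_2=m$ observations. The test distribution mixes the domains in the ratio $1:m$, so its error is $G=(G_1+mG_2)/(m+1)$. The tilted density ratios, normalised to have maximum one, are $w_1=n_1^{-\lambda}$ and $w_2=1$.

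\begin{proposition}\label{prop:tilt}
For $\lambda=0$ and for all but finitely many $\lambda\in(0,1)$,
\[
\lim_{m\to\infty}m\,\Ep[G]=
\begin{cases}
H/4, & \lambda<1-3/a,\\
1/2, & 1-3/a<\lambda<1-1/a,\\
(p+1)/2, & \lambda>1-1/a.
\end{cases}
\]
\end{proposition}

An intermediate tilt therefore improves on unweighted inference by the factor $H/2$, and on nearly full weighting by the factor $p+1$. Both factors can be arbitrarily large. If $H>2(p+1)$, using the correctly labelled source data at full weight is worse than almost discarding them.

\subsection{Transfer of a representation}

Next, suppose that domain $j$ has $T_j$ outputs with regression function $A_j\phi_b(x)$. The feature map $\phi_b(x)\in\R^H$ is shared, and the $T_j\times H$ matrix $A_j$ belongs to domain $j$. The true functions need only $r\le H$ features. Non-asymptotic bounds for this problem \cite{Du,Tripuraneni} charge the target sample for the whole last layer. We ask whether Bayesian prediction pays for the $H-r$ redundant features.

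Let $w_1=w_2=1$ and $n_j=m^{t_j+o(1)}$, with $t_1>t_2>0$ and $t\notin\cE$. The last restriction excludes finitely many rational values of $t_1/t_2$.

\begin{proposition}\label{prop:lin}
Let $\phi_B(x)=Bx$, where $B$ is $H\times p$ with $H\le p$, and let the covariates have nonsingular second moments in both domains. Suppose that the true source matrix has rank $r$. Suppose also that the true parameter is interior to $\Theta$ and that $H-r$ of its hidden units have zero incoming and outgoing weights. Then
\[
\lim n_2\Ep[G_2]=\frac{rT_2}{2}+\frac12\sum_{i=1}^{H-r}\min\big\{T_2,\ (p-H+r-T_1+2i-1)_+\big\}.
\]
\end{proposition}

For $r<H$, the coefficient is $HT_2/2$ when $T_1+T_2\le p-H+r+1$. It decreases with $T_1$ and reaches $rT_2/2$, the value for a known representation, exactly when $T_1\ge p+H-r-1$. With enough source outputs, the same value is attained by nonlinear networks.

\begin{proposition}\label{prop:nonlin}
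Let $\phi_b(x)$ be analytic in $(x,b)$, with $b\in\R^{d_0}$, and let the two domains have the same covariate distribution. Suppose that the true parameter is interior to $\Theta$, and that its features and its source regression functions span the same $r$-dimensional subspace of $L^2$. Write the true target function as a matrix $L$ times the true source function, and suppose that $LA_1$ is interior to the box for $A_2$ for every admissible $A_1$. If $T_1(t_1-t_2)>d_0t_1$, then $n_2\Ep[G_2]\to rT_2/2$.
\end{proposition}

\subsection{Width of a transition}\label{sec:sharp}

The margin in \eqref{eq:sep} cannot be replaced by $o(\log\log n)$. Take $k=1$, $w_1=1$ and the model $N(\theta_+,1)$, where $\theta_+=\max\{\theta,0\}$ and $\theta\in[-1,1]$. Let the true mean $\tau>0$ satisfy $1\le n\tau^2\le(\log n)/4$, and write the sample mean as $\bar Y=\tau+Z/\sqrt n$. Since $e^{n\bar Y^2/2}\le n^{1/4}e^{Z^2}$,
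\[
\Eppos[\theta_+]\le\int_0^\infty\theta e^{n\bar Y\theta-n\theta^2/2}d\theta
\le \frac Cn(1+\sqrt n|\bar Y|)e^{n\bar Y^2/2}=o_P(\tau).
\]
The variational formula for the Kullback--Leibler divergence, with the test function $\tau y-\tau^2/2$, gives
\[
G_1\ge\tau^2/2-\log\Eppos[e^{\tau\theta_+}]=(1-o_P(1))\tau^2/2 .
\]
As $G_1\ge0$, we obtain $n\Ep[G_1]\ge(1-o(1))n\tau^2/2$. Thus, as $\tau\to0$, $n\Ep[G_1]$ exceeds any prescribed constant on an interval of $\log n$ of length $(1-o(1))\log\log n$. A bounded number of windows of width $o(\log\log n)$ cannot cover this interval.

\section{Conclusion}

Under (C1)--(C3) and away from the walls, the generalisation error on each domain is governed by a rational exponent of a prior volume, uniformly in the true distribution. The weights of the other domains matter only through the chamber that they select. A domain's own weight also rescales its sample size and adds a multiple of the {\PCIC} penalty.

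Several cases are outside the theorem. It gives no formula inside the transition regions, and no rate beyond $o(1/N_j)$ when the leading term vanishes. It also does not cover misspecified problems in which the domains have different optimal parameters.

\section*{Appendix}
\appendix

\section{Conditions for the theorems}\label{app:cond}

``Subanalytic'' always means globally subanalytic \cite{vdDM}. This class contains semialgebraic functions and restrictions of analytic functions to compact boxes. It is closed under composition, and every subanalytic family of non-empty sets has a subanalytic selection.

\textbf{Conditions}: Put $f_j(y,\theta)=\log h_j(y\mid\theta_\tau)-\log h_j(y\mid\theta)$.
\begin{enumerate}
\item[(C1)] The sets $\cT$ and $\Theta$ are subanalytic, and $\Theta$ is bounded. The density $\pi$ is bounded and subanalytic. Each $K_j$ is a non-negative subanalytic function of $(\tau,\theta)$.
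\item[(C2)] There is a subanalytic map $\psi:\cT\times\Theta\to[0,1]^q$ such that, for $Q_{j,\tau}$-almost every $y$ and all $\theta$,
\[
f_j(y,\theta)=\sqrt{K_j(\theta)}\;a_{j,\tau}(y,\psi(\tau,\theta)).
\]
The supremum norm and the Lipschitz constant of $a_{j,\tau}(y,\cdot)$ on $[0,1]^q$ are at most $\bar a_{j,\tau}(y)$, and each moment of $\bar a_{j,\tau}$ under $Q_{j,\tau}$ is bounded in $\tau$.
\item[(C3)] There are $c,C>0$ such that $V_\tau(s,\ldots,s)\ge cs^{-C}$ for all $\tau$ and $s\ge1$.
\end{enumerate}

\textbf{Discussion of the conditions}: Condition (C2) is a version of the standard form of \cite{W2009} that is uniform in $\tau$. Unlike \cite{IY2021}, we assume no relation between the orders of vanishing of the different $K_j$, and no lower bound on the weights. The next proposition covers networks with analytic activations and bounded inputs. It also covers ReLU networks on a finite input set, by taking $\omega(\theta)$ to be the vector of all outputs.

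\begin{proposition}\label{prop:cond}
Let $\Theta$ be a compact box, and let $\pi$ be subanalytic and bounded between positive constants. In domain $j$, let the covariate $x$ have a fixed law $q_j$ on a compact set $\mathcal X$. Let the response have density $\exp\{y^\top\eta-\Phi(\eta)\}$, where $\Phi$ is finite everywhere with positive definite Hessian, and $\eta=\eta_j(x,\omega(\theta))$. Assume that $\omega$ is a Lipschitz subanalytic map into a compact box $\Omega$, and that $\eta_j$ is analytic near $\mathcal X\times\Omega$. If $\cT=\Theta$ and $\theta_\tau=\tau$ is the true parameter, then {\rm(C1)--(C3)} hold.
\end{proposition}

\begin{proof}
Write $\omega'=\omega(\tau)$, $\eta'=\eta_j(x,\omega')$ and $\Delta=\eta_j(x,\omega)-\eta'$. Then
\[
f_j=-(y-\nabla\Phi(\eta'))^\top\Delta+\Delta^\top R\Delta,\qquad
R=\int_0^1(1-s)\nabla^2\Phi(\eta'+s\Delta)\,ds .
\]
So $K_j=\int\Delta^\top R\Delta\,dq_j$ is analytic in $(\omega',\omega)$ near $\Omega^2$, and it is comparable there to $\int\|\Delta\|^2dq_j$. This gives (C1). The bound $K_j\le C\|\theta-\tau\|^2$ gives (C3).

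For (C2), we may assume $K_j\not\equiv0$. By resolution of singularities (see \cite{W2009}), $\Omega^2$ is covered by finitely many analytic images of compact boxes centred at the origin, on each of which $K_j$ is a monomial $u^{2\kappa}$ times a positive analytic function. Since $\int\|\Delta\|^2dq_j\le Cu^{2\kappa}$, the derivatives of $\Delta$ in $u_i$ of order less than $\kappa_i$ vanish on $u_i=0$ for $x\in\operatorname{supp}q_j$. By Taylor's formula, $\Delta/u^\kappa$ is bounded and Lipschitz in $u$, uniformly in such $x$. Hence $f_j/\sqrt{K_j}$ is the sign of $u^\kappa$ times a function of $u$ with Lipschitz norm at most $C(1+\|y\|)$. Select a box and a preimage $u$ subanalytically in $(\tau,\theta)$. Let $\psi$ record the box, $u$ and the sign for every $j$, rescaled to a unit cube. A Lipschitz extension to the cube defines $a_{j,\tau}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:est}}\label{app:proof}

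The proof has four steps. We construct monomial charts for all $\tau$ at once. We then show that, away from the walls, the prior is asymptotically homogeneous in each $K_j$ separately. Next we pass to the limiting quasi-posterior and expand the errors. Finally we apply a scaling identity and the Stein identity. The constants $c,C>0$ do not depend on $\tau$, the sample sizes or the weights.

\textbf{The first step: monomial charts with parameters}.
We use the following preparation theorem \cite{Parusinski,LionRolin}; see also \cite{CM} for finite families. Let $F_1,\ldots,F_p$ be subanalytic functions on a subanalytic set of pairs $(x,t)$, where $t\in\R$ is bounded. The set has a finite subanalytic partition into graphs of functions of $x$ and bands $\{x\in X',\ \alpha(x)<t<\beta(x)\}$ with the following property. On each band there is a subanalytic $\zeta(x)$, with $\zeta\le\alpha$ throughout or $\zeta\ge\beta$ throughout, such that
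\begin{equation}\label{eq:prep}
F_i=A_i(x)\rho^{r_i}\,U_i\big(B_1(x)\rho^{s_1},\ldots,B_l(x)\rho^{s_l}\big),\qquad \rho=|t-\zeta(x)| .
\end{equation}
The exponents are rational, the coefficients $A_i$ and $B_1,\ldots,B_l$ are subanalytic, and the arguments of $U_i$ are bounded. The function $U_i$ is analytic and positive near the closure of their range.

A \emph{monomial} is a function $c(\tau)u^r$ of $u\in(0,\infty)^d$, with $c(\tau)>0$ and a rational vector $r$ independent of $\tau$. A \emph{chart}, defined for $\tau$ in some subset of $\cT$, consists of the following objects.
\begin{itemize}
\item A domain $\mathcal U_\tau=\{u:\epsilon_i(\tau,u_1,\ldots,u_{i-1})<u_i<1\text{ for all }i\}$. Each $\epsilon_i$ is zero, or a monomial that is at most $1/2$ when the preceding inequalities hold.
\item A finite list $\mu$ of monomials that are less than one on $\mathcal U_\tau$. The list includes every $u_i$ and every non-zero $\epsilon_i/u_i$.
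\item An injective map $g_\tau:\mathcal U_\tau\to\R^d$ that carries $J\,du$ to Lebesgue measure on its image.
\end{itemize}
Any monomial that is bounded uniformly in $(\tau,u)$ may be added to the list after division by a constant. A \emph{unit} is a function $U(\mu)$, where $U$ is Lipschitz, independent of $\tau$, and bounded between positive constants. We extend $U$ to the closed unit cube with the same properties. A function is \emph{prepared} if it is zero or, up to a constant sign, a monomial times a unit. After enlarging the list, any bounded prepared function is a Lipschitz function of $\mu$.

\begin{lemma}\label{lem:chart}
Let $F_1,\ldots,F_p$ be subanalytic on a subanalytic set $X\subset\cT\times\R^d$ whose fibres $X_\tau$ lie in a fixed bounded set. There are finitely many charts whose images partition every $X_\tau$ up to a null set, and in which each $F_i\circ g_\tau$ is prepared and $J$ is prepared and bounded.
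\end{lemma}

\begin{proof}
For $d=0$, partition according to the signs of the $F_i$. For $d\ge1$, apply \eqref{eq:prep} with $t=\theta_d$ and $x=(\tau,\theta_1,\ldots,\theta_{d-1})$, and discard the graphs. On a band, $\rho$ ranges over an interval $(a(x),b(x))$ with $a\ge0$ and $b-a$ bounded. Split the base into the sets $\{a=0\}$, $\{a>b/2\}$ and $\{0<a\le b/2\}$. On each set, apply the induction hypothesis to $a$, $b$, $b-a$ and all coefficients in \eqref{eq:prep}.

In the first two cases, put $\rho=a+(b-a)u_d$ with $0<u_d<1$. Then $\rho$ is prepared, being $bu_d$ or $a\{1+u_d(b-a)/a\}$, respectively. In the third case, write $a/b=\epsilon U$ with a unit $U$ and a monomial $\epsilon\le1/2$, and put
\[
\rho=a+(b-a)\frac{u_d-\epsilon}{1-\epsilon},\qquad \epsilon<u_d<1 .
\]
Then
\[
\frac{\rho}{bu_d}=\frac{\epsilon}{u_d}\,U+\Big(1-\frac{\epsilon}{u_d}\Big)\frac{1-\epsilon U}{1-\epsilon}
\]
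is a convex combination of two units with a bounded monomial as the weight. So it is a unit, and $\rho$ is prepared.

In all cases $\partial\rho/\partial u_d$ is bounded and prepared, and Fubini's theorem gives the new Jacobian. The arguments of $U_i$ in \eqref{eq:prep} are now bounded and prepared, hence Lipschitz functions of an enlarged list. Therefore $F_i$ is prepared.
\end{proof}

\textbf{The second step: asymptotic homogeneity of the prior}.
Apply Lemma~\ref{lem:chart} to $\pi$, the $K_j$ and the coordinates of $\psi$. Discard the charts on which $\pi$ vanishes, and enlarge the lists so that $\psi$ is a Lipschitz function of $\mu$.

In a chart $\alpha$, put $z_i=-\log u_i$. The closure of the domain becomes the polyhedron $\cP\subset[0,\infty)^d$ on which $-\log\mu_l\ge0$ for all $l$. Up to units, we have $\pi\,d\theta=e^{-\varphi(z)}dz$ and $K_j=e^{-\kappa_j(z)}$. The functions $-\log\mu_l$, $\varphi$ and $\kappa_j$ are affine, and their linear parts are rational and independent of $\tau$. If $K_j$ vanishes in the chart, we omit $\kappa_j$ below. Define
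\[
\cP(\ell)=\{z\in\cP:\kappa_j(z)-\ell_j\ge0\text{ for all }j\},
\]
\[
W_\alpha(\ell)=\int_{\cP(\ell)}e^{-\varphi}dz,\qquad L_\alpha(\ell)=\min_{\cP(\ell)}\varphi,
\]
with $\min\emptyset=\infty$. Put $W=\sum_\alpha W_\alpha$ and $L=\min_\alpha L_\alpha$. Writing $\one=(1,\ldots,1)$, we have
\begin{equation}\label{eq:VW}
cW(\ell+C\one)\le V_\tau(N)\le CW(\ell-C\one).
\end{equation}
In particular, $L$ is finite everywhere by (C3).

We need two properties of $\cP$. Since $\pi$ and $J$ are bounded,
\begin{equation}\label{eq:coercive}
\varphi(z)\ge z_1+\cdots+z_d-C\quad\text{on }\cP .
\end{equation}
Also, given the earlier coordinates, $z_i$ ranges over a half-line or over an interval of length at least $\log2$ with affine endpoints. Choosing the coordinates in turn gives
\begin{equation}\label{eq:fat}
\mathrm{vol}\{z'\in\cP:\|z'-z\|\le C\}\ge(\log 2)^d\quad\text{for every }z\in\cP .
\end{equation}

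\emph{Walls.} A \emph{basis} $I$ of a chart is a set of $d$ constraints of $\cP(\ell)$ whose linear parts in $z$ are independent. Let $z_I(\ell)$ be the point at which these constraints are equalities. Consider the following affine functions of $\ell$:
\begin{itemize}
\item the slack of each constraint of a chart at each of its points $z_I(\ell)$;
\item the differences between the values $\varphi(z_I(\ell))$ for any two bases, in the same chart or in different charts;
\item the coordinates $\ell_j$.
\end{itemize}
The walls are the zero sets of those functions that are not constant. Their number is bounded, and their gradients belong to a finite set of rational vectors independent of $\tau$.

By \eqref{eq:coercive}, a non-empty $\cP(\ell)$ has an optimal vertex. All the functions above have constant sign on a chamber. Hence, throughout a chamber, each chart either is infeasible or has a fixed optimal basis. In the latter case $L_\alpha$ is affine, with gradient $\gamma^\alpha$, say. The order of the $L_\alpha$ is also fixed, so $L$ is affine. We define $\gamma$ as its gradient. It is non-negative because $L$ is non-decreasing, and it belongs to a fixed finite set of rational vectors.

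Now assume \eqref{eq:sep}, and let $D$ be the distance from $\ell$ to the walls. Then $D\to\infty$, and $N_j\ge e^D$ shows that all $N_j$ and $n_j$ tend to infinity. Each non-constant function in the list has absolute value at least $cD$ at $\ell$.

\emph{Volumes.} Fix a feasible chart with optimal basis $I$, and move its optimal vertex to the origin:
\[
\cQ(\ell)=\cP(\ell)-z_I(\ell)=\{z:r_l\cdot z+s_l(\ell)\ge0\text{ for all }l\}.
\]
Here $r_l$ is the linear part of the $l$th constraint and $s_l$ is its slack. The affine function $s_l$ is non-negative on the ball of radius $D$ about $\ell$. Thus $|s_l(\ell+\delta)-s_l(\ell)|\le s_l(\ell)\|\delta\|/D$, and for $\|\delta\|<D$,
\begin{equation}\label{eq:sandwich}
(1-\|\delta\|/D)\,\cQ(\ell)\subset\cQ(\ell+\delta)\subset(1+\|\delta\|/D)\,\cQ(\ell).
\end{equation}
The linear part $\varphi_0$ of $\varphi$ is non-negative on $\cQ(\ell)$, by optimality. Consequently,
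\begin{equation}\label{eq:dilate}
\rho\mapsto\rho^{-d}\int_{\rho\cQ(\ell)}e^{-\varphi_0(z)}dz\quad\text{is non-increasing on }(0,\infty).
\end{equation}
Together these facts give, for $\|\delta\|<D$,
\begin{equation}\label{eq:ratio}
(1-\|\delta\|/D)^dW_\alpha(\ell)\le e^{\gamma^\alpha\cdot\delta}\,W_\alpha(\ell+\delta)\le(1+\|\delta\|/D)^dW_\alpha(\ell).
\end{equation}

Applying \eqref{eq:fat} at $z_I(\ell)$ gives $W_\alpha(\ell-C\one)\ge ce^{-L_\alpha(\ell)}$. On the other hand, $\varphi\ge\max\{L_\alpha(\ell),\sum_iz_i-C\}$ on $\cP(\ell)$. With \eqref{eq:ratio}, we obtain for large $n$
\begin{equation}\label{eq:size}
ce^{-L_\alpha(\ell)}\le W_\alpha(\ell)\le C(L_\alpha(\ell)+C)^de^{-L_\alpha(\ell)}.
\end{equation}
By (C3) and \eqref{eq:VW}, $W(\ell)\ge n^{-C}$, and hence $L(\ell)\le C\log n$. Equations \eqref{eq:VW}, \eqref{eq:ratio} and \eqref{eq:size} now prove the first assertion of (a).

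If $\gamma^\alpha\ne\gamma$, then $L_\alpha(\ell)-L(\ell)\ge cD\ge cC_0\log\log n$. We choose $C_0\ge2\sqrt k$ so large that $cC_0>d$. Then \eqref{eq:size} gives
\begin{equation}\label{eq:negl}
W_\alpha(\ell)=o(W(\ell))\quad\text{whenever }\gamma^\alpha\ne\gamma .
\end{equation}

\emph{The limiting measure.} Put $\sigma_j=N_jK_j(\theta)$, $|\sigma|=\sum_j\sigma_j$ and $v=\psi(\tau,\theta)$. Let $\nu_n$ be the prior law of $(\sigma,v)$ on $[0,\infty)^k\times[0,1]^q$, divided by $W(\ell)$. We claim that
\begin{equation}\label{eq:growth}
\nu_n\{|\sigma|\le C\}\ge c,\qquad \nu_n\{|\sigma|\le s\}\le Ce^{C\sqrt s}\quad(s\ge1).
\end{equation}
The first bound follows from \eqref{eq:VW}. If $\sqrt k(\log s+C)<D$, then \eqref{eq:VW} and \eqref{eq:ratio} bound the second mass by $Cs^C$; charts that are infeasible at $\ell$ remain so in this range. Otherwise $s\ge c(\log n)^2$, and the total mass $1/W(\ell)\le n^C$ is at most $e^{C\sqrt s}$.

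Let $F$ be continuous with compact support, and fix $\delta\in\R^k$. We next show that
\begin{equation}\label{eq:almost}
\int F(e^{\delta_1}\sigma_1,\ldots,e^{\delta_k}\sigma_k,v)\,d\nu_n=e^{-\gamma\cdot\delta}\int F\,d\nu_n+o(1).
\end{equation}
Put $\ell'=\ell-R\one$, where the constant $R$ is large enough for the support of $F$. A feasible chart contributes to $W(\ell)\int F\,d\nu_n$ the amount
\[
e^{-L_\alpha(\ell')}\int_{\cQ(\ell')}\tilde F\big((e^{-r_l\cdot z-s_l(\ell')})_l\big)\,e^{-\varphi_0(z)}dz .
\]
Here $\tilde F$ is a continuous function on a closed unit cube. It does not depend on $\tau$ or $\ell$, since $\psi$ and all units are fixed functions of $\mu$. The contribution to $W(\ell)$ times the left side of \eqref{eq:almost} is the same expression with $\ell'+\delta$ in place of $\ell'$.

By \eqref{eq:sandwich} at $\ell'$, for large $n$ both domains contain $\cQ_*=(1-D^{-1/2})\cQ(\ell')$ and lie in $(1+D^{-1/2})\cQ(\ell')$. By \eqref{eq:dilate} and \eqref{eq:ratio}, restricting both integrals to $\cQ_*$ changes the contributions by $o(W_\alpha(\ell))$. On $\cQ_*$, each constraint is of one of two kinds.
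\begin{itemize}
\item If $s_l$ is constant, the corresponding argument of $\tilde F$ is the same in the two integrals.
\item If $s_l$ is not constant, then $r_l\cdot z+s_l(\ell')\ge D^{-1/2}s_l(\ell')\ge c\sqrt D$. The argument then tends to zero uniformly in both integrals.
\end{itemize}
So the values of $\tilde F$ differ by $o(1)$. Since $L_\alpha(\ell'+\delta)=L_\alpha(\ell')+\gamma^\alpha\cdot\delta$, summing over the charts and using \eqref{eq:negl} proves \eqref{eq:almost}.

To prove the remaining uniform assertions, it suffices to take any sequence of states, sizes and weights satisfying \eqref{eq:sep} with $n\to\infty$, and to find a subsequence along which they hold. We may therefore assume that $\gamma$ is constant, that $w_j\to w_j^*\in[0,\overline w]$, and that $\nu_n$ converges vaguely to a Radon measure $\nu$. This measure satisfies \eqref{eq:growth}, and for all $\delta$ and all measurable $F\ge0$,
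\begin{equation}\label{eq:homog}
\int F(e^{\delta_1}\sigma_1,\ldots,e^{\delta_k}\sigma_k,v)\,d\nu=e^{-\gamma\cdot\delta}\int F\,d\nu .
\end{equation}
By \eqref{eq:homog} and local finiteness, $\nu$ gives no mass to any slice $\{\sigma_j=s\}$ with $s>0$. By \eqref{eq:homog} and \eqref{eq:growth}, it gives positive mass to $\{\max_j\sigma_j\le1\}$. This proves the second assertion of (a).

\textbf{The third step: the limiting quasi-posterior and the cumulant expansion}.
Let
\[
\xi_{j,n}(v)=\frac1{\sqrt{n_j}}\sum_{i=1}^{n_j}\{\Ep\, a_{j,\tau}(Y_{ji},v)-a_{j,\tau}(Y_{ji},v)\},
\]
and let $C_{j,n}(v,v')$ be its covariance function. By (C2), the quasi-posterior law of $(\sigma,v)$ is proportional to $e^{-\cH_n}d\nu_n$, where
\[
\cH_n=\sum_{j}\big\{\sigma_j-\sqrt{w_j\sigma_j}\,\xi_{j,n}(v)\big\}.
\]

The Marcinkiewicz--Zygmund inequality and (C2) give $\Ep|\xi_{j,n}(v)|^p\le C_p$ and $\Ep|\xi_{j,n}(v)-\xi_{j,n}(v')|^p\le C_p\|v-v'\|^p$ for all $p\ge2$. By Kolmogorov's criterion, these processes are tight in the supremum norm, and each moment of
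\[
\Xi_n=1+\sqrt{\overline w}\,\sum_j\|\xi_{j,n}\|_\infty
\]
is bounded. The functions $C_{j,n}$ are uniformly bounded and Lipschitz, so along a subsequence they converge uniformly to some $C_j$. Lyapunov's theorem then shows that the $\xi_{j,n}$ converge jointly to independent centred continuous Gaussian fields $\xi_j$ with covariances $C_j$.

We need a moment bound. Suppose that $\big|\cH-|\sigma|\big|\le\Xi|\sigma|^{1/2}$ with $\Xi\ge1$. Then
\begin{equation}\label{eq:moment}
\frac{\int|\sigma|^pe^{-\cH}d\nu_n}{\int e^{-\cH}d\nu_n}\le C_p\,\Xi^{2p}\qquad(p>0).
\end{equation}
Indeed, the denominator is at least $ce^{-C\Xi}$ by \eqref{eq:growth}. On $\{|\sigma|\ge4\Xi^2\}$ we have $e^{-\cH}\le e^{-\Xi^2}e^{-|\sigma|/4}$, so this set contributes at most $C_pe^{-\Xi^2}$ to the numerator. Its complement contributes at most $(4\Xi^2)^p$ to the ratio. The same bound holds for $\nu$.

Let $\cH_*=\sum_j\{\sigma_j-\sqrt{w_j^*\sigma_j}\,\xi_j(v)\}$, and let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $e^{-\cH_*}d\nu$. A prime denotes an independent copy under this measure. By the Skorokhod representation, we may take the convergence of the fields to be uniform almost surely. Vague convergence and \eqref{eq:growth} then give convergence of the quasi-posterior averages used below to their $\langle\cdot\rangle$-counterparts. By \eqref{eq:moment} these averages are uniformly integrable, so their expectations converge too.

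Now expand $\beta\mapsto\log\Eppos[e^{-\beta f_j(y,\theta)}]$ on $[0,1]$. Its third derivative is, up to sign, the third central moment of $f_j$ under a tilted quasi-posterior. As $|f_j|\le\bar a_{j,\tau}(y)\sqrt{\sigma_j/N_j}$, the tilted law satisfies \eqref{eq:moment} with $\Xi=\Xi_n+\bar a_{j,\tau}(y)$. Hence
\[
\Big|-\log\Eppos[e^{-f_j}]-\Eppos[f_j]+\tfrac12\Vpos[f_j]\Big|\le CN_j^{-3/2}\{\Xi_n+\bar a_{j,\tau}(y)\}^6 .
\]
This holds at test observations and at training observations.

The empirical mean of $a_{j,\tau}(Y_{ji},v)a_{j,\tau}(Y_{ji},v')$ differs from its expectation by $O(n_j^{-1/2})$ in the supremum norm, in every $L^p$. This follows from the argument used for $\xi_{j,n}$. Together with \eqref{eq:moment}, it gives $\Ep[P_j]=O(1)$ and, with remainders tending to zero in $L^1$,
\begin{align}
P_j&=N_j\Ep_{\tilde Y}\Vpos[f_j(\tilde Y,\theta)]+o(1)\notag\\
&=\Eppos[\sigma_jC_{j,n}(v,v)]-\Eppos^{\otimes2}\Big[\sqrt{\sigma_j\sigma_j'}\,C_{j,n}(v,v')\Big]+o(1).\label{eq:P}
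\end{align}
In the second line we dropped the term $\Vpos[\sigma_j]/N_j$. Averaging the cumulant expansion over $\tilde Y$ and over the training sample gives, in the same sense,
\begin{align}
N_jG_j&=\Eppos[\sigma_j]-\tfrac12P_j+o(1),\label{eq:G}\\
N_j\PCIC_j^\circ&=\Eppos\big[\sigma_j-\sqrt{w_j\sigma_j}\,\xi_{j,n}(v)\big]-\tfrac12P_j+w_jP_j+o(1).\label{eq:IC}
\end{align}

\textbf{The fourth step: the scaling identity and the Stein identity}.
Apply \eqref{eq:homog} to $F=e^{-\cH_*}$ and differentiate in $\delta_j$ at $\delta=0$, which \eqref{eq:growth} permits. For every realisation of the fields, we obtain
\[
\Big\langle\sigma_j-\tfrac12\sqrt{w_j^*\sigma_j}\,\xi_j(v)\Big\rangle=\gamma_j .
\]
The limit is a constant, so the corresponding quasi-posterior average converges to $\gamma_j$ in $L^1$. Adding \eqref{eq:G} and \eqref{eq:IC} proves the second assertion of (c).

For fixed $(\sigma,v)$, the Stein identity for a Gaussian field reads
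\[
\Ep[\xi_j(v)\Psi(\xi_j)]=\Ep\Big[\frac{d}{ds}\Psi\big(\xi_j+sC_j(v,\cdot)\big)\Big|_{s=0}\Big].
\]
We apply it to $\Psi=e^{-\cH_*(\sigma,v)}/\int e^{-\cH_*}d\nu$. This functional and its derivative grow at most exponentially in the supremum norms of the fields. Multiply by $\sqrt{w_j^*\sigma_j}$ and integrate with respect to $\nu$, using \eqref{eq:moment} to justify Fubini's theorem. The result is
\[
\Ep\Big\langle\sqrt{w_j^*\sigma_j}\,\xi_j(v)\Big\rangle
=w_j^*\,\Ep\Big\langle\sigma_jC_j(v,v)-\sqrt{\sigma_j\sigma_j'}\,C_j(v,v')\Big\rangle .
\]
By \eqref{eq:P}, the right side is $\lim w_j\Ep[P_j]$. Subtracting \eqref{eq:IC} from \eqref{eq:G} therefore proves the first assertion of (c). The two assertions of (c) give the formula in (b), and Theorem~\ref{thm:main} follows.

For Theorem~\ref{thm:est}, lowering $w_j$ to $1/\log n$ moves $\ell$ by $\log\log n$. The new point lies in the same chamber and satisfies \eqref{eq:sep}, and now $w_j^*=0$. The statistic $\hat\gamma_j$ is the variance of $\sigma_j-\sqrt{w_j\sigma_j}\,\xi_{j,n}(v)$ under the new quasi-posterior, so its limit is $\langle\sigma_j^2\rangle-\langle\sigma_j\rangle^2$. By \eqref{eq:homog}, $\langle e^{-s\sigma_j}\rangle=(1+s)^{-\gamma_j}$ for $s>-1$, and this variance equals $\gamma_j$. Thus $\hat\gamma_j\to\gamma_j$ in $L^1$. Part (b) at the original weights completes the proof. \qed

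\section{Proofs for the applications}\label{app:app}

By Corollary~\ref{cor:power}, it is enough to compute $\partial\Lambda_\tau/\partial t_2$. We write $\delta_j=N_j^{-1/2}$, and $\asymp$ denotes equality up to bounded factors.

\textbf{Proof of Proposition~\ref{prop:tilt}}.
We have $K_1\asymp\|\beta\|^2+v^6$ and $K_2\asymp\|\beta\|^2+(v+\|u\|^2)^2$. The coordinates $\beta$ contribute a volume of order $\min(\delta_1,\delta_2)^p$. The set $\{|v|\le\delta_1^{1/3},\ |v+\|u\|^2|\le\delta_2\}$ has volume of order $\delta_2\delta_1^{H/6}$ if $t_1<3t_2$, and of order $\delta_1^{1/3}\delta_2^{H/2}$ if $t_1>3t_2$. Hence
\[
\Lambda_\tau(t)=\frac p2\max(t_1,t_2)+
\begin{cases}t_2/2+Ht_1/12,&t_1<3t_2,\\ t_1/6+Ht_2/4,&t_1>3t_2.\end{cases}
\]
Here $t=(a(1-\lambda),1)$. This point lies in $\cE$ for only finitely many $\lambda$, and not for $\lambda=0$, because $a$ is irrational. Finally, $\Ep[G_1]=O(1/N_1)\to0$ by (b), so $m\Ep[G]\to\partial\Lambda_\tau/\partial t_2$. \qed

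\textbf{Proof of Proposition~\ref{prop:lin}}.
We first separate the regular coordinates, as in \cite{AW}. Rotate the inputs so that the true matrices are $[S_j,\,0]$, where $S_j$ has $r$ columns. Rotate the source outputs so that $S_1$ consists of an invertible $r\times r$ block $S$ above a zero block.

Near a zero of $K_1$, the first $r$ columns of $B$ have full rank. So there is an invertible matrix $O$, depending smoothly on those columns, such that
\[
OB=\begin{pmatrix}I_r&F'\\0&F\end{pmatrix},\qquad A_jO^{-1}=[A_j',\,A_j''].
\]
Then $K_j\asymp\|A_j'-S_j\|^2+\|S_jF'+A_j''F\|^2$. Let $E_0$ consist of the first $r$ rows of $A_1''$, and $E_1$ of the remaining $T_1-r$ rows. Put $Z=F'+S^{-1}E_0F$ and $E_2=A_2''-S_2S^{-1}E_0$. These smooth changes of coordinates give
\begin{align*}
K_1&\asymp\|A_1'-S_1\|^2+\|Z\|^2+\|E_1F\|^2,\\
K_1+K_2&\asymp K_1+\|A_2'-S_2\|^2+\|E_2F\|^2 .
\end{align*}
Finitely many such neighbourhoods cover the zero set of $K_1$. The one around the true parameter contains a neighbourhood of $(E_1,E_2,F)=0$. Since $\delta_1\le\delta_2$, the volume $V_\tau$ has the same exponent as
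\[
\delta_1^{r(T_1+p-r)}\,\delta_2^{rT_2}\ \mathrm{vol}\{\|E_1F\|\le\delta_1,\ \|E_2F\|\le\delta_2\},
\]
where the three matrices range over unit balls.

We evaluate the last exponent by the singular value method of \cite{ZT}. Let $s_1\le\cdots\le s_{H-r}$ be the singular values of the $(H-r)\times(p-r)$ matrix $F$. Given $F$, the admissible $(E_1,E_2)$ have volume of order
\[
\prod_i\min(1,\delta_1/s_i)^{T_1-r}\min(1,\delta_2/s_i)^{T_2}.
\]
The singular values have density proportional to $\prod_is_i^{p-H}\prod_{i<l}(s_l^2-s_i^2)$. This is at most $\prod_is_i^{c_i-1}$, where $c_i=p-H+2i-1$, and is comparable to it when consecutive ratios are at least two. Writing $s_i=m^{-b_i/2}$, we find that the exponent is the minimum of
\[
\frac12\sum_i\big\{c_ib_i+(T_1-r)(t_1-b_i)_++T_2(t_2-b_i)_+\big\}
\]
over $b_1\ge\cdots\ge b_{H-r}\ge0$. The $i$th term is minimised at $b_i=t_1$ if $c_i\le T_1-r$, at $b_i=0$ if $c_i\ge T_1-r+T_2$, and at $b_i=t_2$ otherwise. These choices respect the ordering because $c_i$ increases. The slope in $t_2$ of the $i$th minimum is $\min\{T_2,(c_i-T_1+r)_+\}$, which proves the formula. \qed

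\textbf{Proof of Proposition~\ref{prop:nonlin}}.
Let $s_1(b)\ge\cdots\ge s_H(b)$ be the square roots of the eigenvalues of the second moment matrix of $\phi_b$, and put $s_{H+1}=0$. Given $b$, the matrices $A_j$ with $K_j\le\delta_j^2$ have volume at most $C\prod_{i\le H}\min(1,\delta_j/s_i)^{T_j}$.

Let $V^{(1)}$ be the volume of $\{(b,A_1):K_1\le\delta_1^2\}$. On this set $s_1,\ldots,s_r\ge c$ for large $m$, because $A_1$ is bounded and the true source functions span $r$ dimensions. Hence
\[
V_\tau(N_1,N_2)\le C\delta_2^{rT_2}V^{(1)}.
\]
Taking $b$ within $c\delta_1$ of its true value gives $V^{(1)}\ge c\delta_1^{d_0+rT_1}$. The part of the set on which $s_{r+1}>\delta_2$ has volume at most $C\delta_1^{rT_1}(\delta_1/\delta_2)^{T_1}$. This is $o(V^{(1)})$ because $T_1(t_1-t_2)>d_0t_1$.

On the remaining part, $A_2=LA_1$ satisfies $K_2\le C\delta_1^2$. Perturb each of its rows by at most $c\delta_2$ in the $r$ leading eigendirections, and by at most $c$ in the others. The result stays in the box and satisfies $K_2\le C\delta_2^2$. Thus
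\[
V_\tau(N_1,N_2/C)\ge c\delta_2^{rT_2}V^{(1)}.
\]
Since $V^{(1)}$ does not depend on $t_2$, we obtain $\partial\Lambda_\tau/\partial t_2=rT_2/2$. \qed

\end{document}
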